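# DATA-DRIVEN ESTIMATION AND HONEST CONFIDENCE INTERVALS FOR LENGTH AND SURFACE AREA UNDER UNKNOWN SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference on the surface area $L_0(G)$ of a body $G\subset(0,1)^d$, $d\ge2$, from $n$ uniform points labelled, without error, as inside or outside $G$. The normal to the boundary is Hölder continuous with unknown exponent $\alpha\in(0,1]$; the case $\alpha=1$ is the two-sided rolling condition. We construct an estimator with a data-driven smoothing parameter that attains the minimax rate for every $\alpha$, with no logarithmic loss. For all $0<\beta<\alpha\le1$, we also find the exact order of the smallest worst-case expected length, over bodies of smoothness $\alpha$, of a confidence interval that is valid over bodies of smoothness $\beta$ with a given Hölder constant. Such intervals adapt partially, but never fully, and the answer differs for $d=2$, $d=3$ and $d\ge4$. The lower bounds assume that the Hölder constant exceeds a threshold depending on $d$.

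*Keywords:* Minkowski content; nonparametric set estimation; adaptive estimation; honest confidence interval; rolling condition

2020 Mathematics Subject Classification: Primary 62G05; 62G15. Secondary 62G20; 60D05

## 1. Introduction

Suppose that $n$ points are drawn uniformly from the unit cube and that we are told which of them belong to a body $G$. We wish to estimate the surface area $L_0(G)$, which is the boundary length when $d=2$, and to assess the error. The problem was posed in [6], where boundary length serves to measure the irregularity of a lesion in a medical image. In such an application the smoothness of the boundary is itself under investigation, so a procedure should not have to know it in advance.

The estimator of [6] converges at the rate $n^{-1/(2d)}$ for smooth sets. Pateiro-López and Rodríguez-Casal [17] obtained $(\log n/n)^{1/(d+1)}$ when a ball of known radius rolls on both sides of the boundary. Both estimators depend on a smoothing parameter, and selecting it from the data is left open in [17, Remark 2]. Under rolling-type assumptions, the rate was later improved to $(\log n/n)^{2/(d+1)}$ using only the points inside $G$; see [2] for $d=2$ and [1] for general $d$. Other approaches are the graph cuts of [11], the consistent and parameter-free estimator of [13] and, for boundary fragments of given smoothness, the estimators of [14].

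We answer two questions for bodies whose normal is Hölder continuous with exponent $\alpha\in(0,1]$. The first is what it costs not to know $\alpha$. Surface area behaves locally like a quadratic functional, and adaptation to low smoothness is known to cost a logarithmic factor for quadratic functionals in the classical setting [9]. Here it costs only a constant. A single data-driven estimator has root mean squared error of order at most

$$n^{-4\alpha(d+2\alpha)/((d+\alpha)(d+1+4\alpha))}$$

for every $\alpha$. On classes with a large enough Hölder constant, no estimator has a better rate, even if it is told $\alpha$. For planar sets under the rolling condition the rate is $n^{-16/21}$, against $n^{-1/3}$ in [17] and $n^{-2/3}$ in [2], up to logarithms. Our estimator is based on close pairs of points, rather than on the dilated hulls of [17].

The second question is whether the data can certify this accuracy. We require a confidence interval to be valid over a class of smoothness $\beta$, and determine the order of its optimal expected length over a class of smoothness $\alpha>\beta$. It lies strictly between the two estimation rates.

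Section 2 contains the notation and the classes of sets. The estimator is defined in Section 3. The two theorems are stated and proved in Section 4.

## 2. Notation and previous concepts

Let $d\ge2$. We write $\mu$ for Lebesgue measure and $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure. The closed ball with centre $x$ and radius $R$ is $B(x,R)$, and $B(A,R)$ is the closed $R$-neighbourhood of a set $A$.

For $0<\alpha\le1$ and $0<r<1/2$, let $\mathcal G(\alpha,r)$ be the class of nonempty compact sets $G\subset[r,1-r]^d$, equal to the closure of their interior, whose boundary $T$ is a $C^1$ hypersurface with outward unit normal $\eta$ satisfying

$$\|\eta(x)-\eta(y)\|\le r^{-1}\|x-y\|^\alpha,\qquad x,y\in T. \tag{1}$$

For $\alpha=1$, this is Walther's characterization [20] of the two-sided rolling condition. Thus every set considered in [17] belongs to some $\mathcal G(1,r)$. The classes decrease as $\alpha$ increases. On all of them, the Minkowski content $L_0=L_0(G)$ of $T$ equals $\mathcal H(T)$ [10, 3.2.39]. We put $u=\mathbf 1_G$.

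The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d$, $r$, the smoothness exponents and other fixed parameters, but not on $G$, $n$ or the smoothing parameter. Statements involving $n$ are meant for $n$ above a threshold of the same kind. To avoid edge effects we identify opposite faces of the cube, and integrals over positions are taken on this torus.

We use three elementary properties of $G\in\mathcal G(\alpha,r)$.

**(G1)** If $\langle\eta,v\rangle>0$ at every point of $T\cap[x,x+v]$, then this segment meets $T$ at most once and $u$ is nonincreasing along it. Indeed, every crossing is an exit from $G$.

**(G2)** Let $p\in T$ and $\|x-p\|\le r$. If $|\langle x-p,\eta(p)\rangle|>r^{-1}\|x-p\|^{1+\alpha}$, then $G$ and its tangent half-space at $p$ give $x$ the same label. This follows from (1) and (G1), applied to $[p,x]$.

**(G3)** Use coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ with origin $p\in T$ and vertical direction $\eta(p)$. By (G1), (G2) and the implicit function theorem, there is a constant $c_0$ such that $G=\{z\le f(y)\}$ in the cylinder $\|y\|,|z|\le3c_0$. Here $\|\nabla f\|\le1/3$, and $\nabla f$ is $\alpha$-Hölder with constant $C$. Consequently, $L_0\le C$ and, for $R\le1$, we have $\mathcal H(T\cap B(p,R))\le CR^{d-1}$, and $T$ is covered by $CR^{1-d}$ balls of radius $R$ centred on $T$.

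The area formula gives, for Borel sets $S\subset T$,

$$\int\#(S\cap[x,x+v])\,dx=\int_S|\langle\eta,v\rangle|\,d\mathcal H. \tag{2}$$

In place of the volume of $B(T,\varepsilon)$, we approximate $L_0$ by the nonlocal perimeter used in [11]:

$$L(\varepsilon)=\iint K_\varepsilon(y-x)|u(x)-u(y)|\,dx\,dy,\qquad K_\varepsilon(v)=c_d\,\varepsilon^{-d-1}\mathbf 1_{\{\|v\|\le\varepsilon\}}.$$

The constant $c_d$ is fixed by $\int K_\varepsilon(v)|v_1|\,dv=1$.

Finally, for $0\le\alpha\le1$, we define the following functions of $n$:

$$\rho_\alpha=n^{-1/(d+\alpha)},\qquad s_\alpha=\rho_\alpha^\alpha,\qquad \varepsilon_\alpha=\Big(\frac{s_\alpha}{n}\Big)^{2/(d+1+4\alpha)},\qquad \psi_\alpha=\varepsilon_\alpha^{2\alpha}.$$

Thus $\psi_\alpha$ is the rate displayed in Section 1. As $\alpha$ increases, $s_\alpha$ and $\psi_\alpha$ decrease and $\varepsilon_\alpha$ increases. Moreover,

$$\varepsilon_\alpha=\rho_\alpha^{1+(d-1)/(d+1+4\alpha)}\le\rho_\alpha^{8/7}. \tag{3}$$

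## 3. The sampling model and the estimator

As in [6] and [17], we observe $n$ independent pairs $(Z_i,\delta_i)$, with $Z_i$ uniform on $[0,1]^d$ and $\delta_i=u(Z_i)$. We first estimate $L(\varepsilon)$ from two disjoint subsamples of size $m=\lfloor n/14\rfloor$, called the pilot sample and the evaluation sample.

Fix an integer $k\ge1$. A closed half-space *fits* a ball if its indicator disagrees with the labels of at most $k$ pilot points in the ball. For each $x$, take the largest radius $2^{-j}$, $j\ge2$, for which some half-space fits $B(x,2^{-j})$. Choose such a half-space $F_x$ by any fixed measurable rule. Let $\hat\eta(x)$ be its outward unit normal, and let $\hat u(x)=\mathbf 1_{\{x\in F_x\}}$.

Put $\zeta(x,y)=\operatorname{sign}\langle\hat\eta(x),y-x\rangle$, with $\operatorname{sign}0=1$. The pair $(x,y)$ is *inverted* if its labels are ordered against this prediction. We denote the corresponding indicator by

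$$\iota(x,y)=\mathbf 1_{\{\zeta(x,y)(u(x)-u(y))=-1\}}.$$

Then

$$|u(x)-u(y)|=\zeta(x,y)(u(x)-u(y))+2\iota(x,y). \tag{4}$$

Since $\int K_\varepsilon(y-x)\zeta(x,y)\,dy=0$, integration gives

$$L(\varepsilon)=\int H_\varepsilon u+2\iint K_\varepsilon\iota,\qquad H_\varepsilon(y)=-\int K_\varepsilon(y-x)\zeta(x,y)\,dx.$$

With sums over the evaluation sample, define

$$\hat L(\varepsilon)=\int H_\varepsilon\hat u+\frac1m\sum_iH_\varepsilon(Z_i)(\delta_i-\hat u(Z_i))+\frac2{m(m-1)}\sum_{i\ne j}K_\varepsilon(Z_j-Z_i)\iota(Z_i,Z_j). \tag{5}$$

Conditionally on the pilot sample, $\hat L(\varepsilon)$ is unbiased for $L(\varepsilon)$.

It remains to select $\varepsilon$. Take $k=15$ and form seven independent copies of (5). For each multiple $a\in[0,1]$ of $1/\lceil\log n\rceil$, let $M_a$ be the median of the seven copies of $\hat L(\varepsilon_a)$, and put

$$I_a=[M_a-\psi_a,\ M_a+\psi_a].$$

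Let $\hat a$ be the largest grid point for which $\bigcap_{a\le\hat a}I_a\neq\varnothing$. The selected smoothing parameter is $\varepsilon_{\hat a}$, and the estimator is

$$L_n=M_{\hat a}. \tag{6}$$

It depends on neither $\alpha$ nor $r$. The numbers of subsamples and of tolerated errors are chosen for convenience in the proofs.

**Remark 1.** Identity (4) is the one underlying calibrations of nonlocal perimeters [4], [16]. The second term of (5) is a sample-splitting correction of the kind used for the volume in [3]. The selection rule is Lepskii's [15], except that the intervals $I_a$ are not inflated by a logarithm.

## 4. Theoretical results

In both theorems, $r_0>0$ is a constant depending only on $d$. The first theorem shows that adaptation is free.

**Theorem 1.** *For every $\alpha\in(0,1]$ and $r\in(0,1/2)$, the estimator (6) satisfies*

$$\sup_{G\in\mathcal G(\alpha,r)}\mathrm E\,(L_n-L_0(G))^2\le C\psi_\alpha^2.$$

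*If $r\le r_0$, then every estimator $\tilde L$, even one depending on $\alpha$ and $r$, satisfies*

$$\sup_{G\in\mathcal G(\alpha,r)}\mathrm E\,|\tilde L-L_0(G)|\ge c\,\psi_\alpha.$$

Fix $\gamma\in(0,1/2)$. An interval $\mathcal C$ computed from the data is *honest* over a class if $\mathrm P(L_0(G)\in\mathcal C)\ge1-\gamma$ for every $G$ in the class. Following [5], we judge it by its expected length over a subclass. For $0<\beta<\alpha\le1$, let

$$\ell_{\beta,\alpha}=\begin{cases}
(s_\alpha/n)^{4\beta/(3+4\beta)},& d=2,\ 4\beta\ge3\alpha,\\[2pt]
\big(\rho_\alpha^{8/3}s_\alpha^2\big)^{\beta/(1+\beta)},& d=2,\ 4\beta<3\alpha,\\[2pt]
\big(\varepsilon_\alpha^{2+2\alpha}/\sqrt{\log n}\big)^{\beta/(1+\beta)},& d=3,\\[2pt]
\big(\varepsilon_\alpha^{2+2\alpha}\big)^{\beta/(1+\beta)},& d\ge4.
\end{cases}$$

**Theorem 2.** *Let $0<\beta<\alpha\le1$, $\gamma\in(0,1/2)$ and $r\le r_0$. Then*

$$c\,\ell_{\beta,\alpha}\le\inf_{\mathcal C}\ \sup_{G\in\mathcal G(\alpha,r)}\mathrm E\,\operatorname{length}(\mathcal C)\le C\ell_{\beta,\alpha},$$

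*where the infimum is over intervals that are honest over $\mathcal G(\beta,r)$ and may depend on $\alpha,\beta,\gamma$ and $r$. The upper bound holds for every $r\in(0,1/2)$.*

**Remark 2.** In every case $\psi_\alpha\ll\ell_{\beta,\alpha}\ll\psi_\beta$, and both gaps are polynomial in $n$. For example, if $d=2$, $\alpha=1$ and $\beta=1/2$, the three rates are $n^{-16/21}$, $n^{-14/27}$ and $n^{-12/25}$. Both theorems rest on the fact that, at a fixed smoothing parameter, the variance bound for (5) improves with the smoothness of $G$. For smooth bodies, this makes the intervals $I_a$ with small $a$ so reliable that no logarithmic inflation is needed.

**Remark 3.** Consistency without smoothness can be added at no cost. Let $L^*$ be the average of $K_\varepsilon(Z_j-Z_i)|\delta_i-\delta_j|$ over $i\ne j$, with $\varepsilon=\exp(-\sqrt{\log n})$. Project $L_n$ onto $[L^*-1/\log n,\,L^*+1/\log n]$. By Hoeffding's inequality for $U$-statistics [12], the event $|L^*-L(\varepsilon)|>1/(2\log n)$ has probability at most $\exp(-n^{1-o(1)})$. Together with Proposition 1, below, this shows that the projection preserves Theorem 1. For a set of finite perimeter with closure in $(0,1)^d$, $L(\varepsilon)$ tends to the De Giorgi perimeter [7]. The projected estimator therefore converges to that perimeter almost surely.

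### 4.1. Proof of the upper bound in Theorem 1

Proposition 1 bounds the bias of (5), and Proposition 2 bounds its variance. We then analyse the selection rule.

**Proposition 1.** *If $G\in\mathcal G(\alpha,r)$ and $\varepsilon\le r$, then $0\le L_0-L(\varepsilon)\le C\varepsilon^{2\alpha}$.*

*Proof.* Fix $v$ with $\|v\|\le\varepsilon$. Let $N(x)$ count the points of $T$ on $[x,x+v]$, and let $N'(x)$ count those at which $|\langle\eta,v\rangle|\le\|v\|\varepsilon^\alpha/r$. By (2), both are finite almost everywhere. If $N>N'$, then (1) and (G1) show that the segment has exactly one crossing, which is transversal. Hence, almost everywhere,

$$N(x)-N'(x)\le|u(x+v)-u(x)|\le N(x).$$

Integrate against $K_\varepsilon(v)\,dx\,dv$ and use (2). The integral of $N$ is $L_0$, and that of $N'$ is at most $C\varepsilon^{2\alpha}L_0$. ∎

Write $\operatorname{Var}'$ for the variance given the pilot sample. Define

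$$b_\varepsilon=H_\varepsilon(u-\hat u),\qquad g_\varepsilon(x)=\int K_\varepsilon(y-x)(\iota(x,y)+\iota(y,x))\,dy,\qquad w(\varepsilon)=\frac1{n^2\varepsilon^{d+1}},$$

and

$$V(\varepsilon)=w(\varepsilon)\iint K_\varepsilon\iota+\frac{\log n}{n}\int(b_\varepsilon^2+g_\varepsilon^2).$$

The factor $\log n$ leaves room for a later summation over scales.

**Proposition 2.** *Let $G\in\mathcal G(\alpha,r)$, $0<\nu\le1/(4d)$ and $q=\nu d(k+1)\ge4$. Call $\varepsilon$ admissible for $\alpha$ if $1/n\le\varepsilon\le\rho_\alpha s_\alpha^\nu/4$.*

(i) *For admissible $\varepsilon$, we have $\operatorname{Var}'\hat L(\varepsilon)\le CV(\varepsilon)$ and $\mathrm EV(\varepsilon)\le Cs_\alpha^2w(\varepsilon)$.*

(ii) *If $k$ is large enough in terms of $d,\alpha,\nu$, then, with probability tending to one uniformly in $G$, all admissible $\varepsilon$ satisfy*

$$\|b_\varepsilon\|_\infty+\|g_\varepsilon\|_\infty\le\frac{n\,w(\varepsilon)}{\log n}. \tag{7}$$

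*Proof.* Expanding the variance of the $U$-statistic with kernel $\Phi$ gives the bound

$$\frac Cn\int\Big(\int(|\Phi(x,y)|+|\Phi(y,x)|)\,dy\Big)^2dx+\frac C{n^2}\iint\Phi^2. \tag{8}$$

This proves the first inequality in (i). For the rest, write $\rho=\rho_\alpha$, $s=s_\alpha$ and $R=\rho s^\nu$, and note that $ns\rho^d=1$. We need the accuracy of the pilot.

**Lemma 1.** (a) *For each $p\in T$, there is a random variable $W\ge1$, with $\mathrm P(W>\lambda)\le C\lambda^{-q}$, such that, for all $x\in B(p,R)$,*

$$\|\hat\eta(x)-\eta(p)\|\le Ws,\qquad\text{and}\qquad \hat u(x)=u(x)\ \text{ if }\ |\langle x-p,\eta(p)\rangle|>Ws\rho.$$

(b) *With probability at least $1-C\exp(-n^c)$, we have $\hat u=u$ outside $B(T,R/4)$.*

*Proof of Lemma 1.* Use the coordinates of (G3). For $1\le\lambda\le1/s$, let $R_\lambda=\rho\lambda^{-\nu}\ge R$. Consider the $2^d$ boxes obtained by choosing the signs in

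$$R_\lambda<\pm y_i<2R_\lambda\quad(1\le i<d),\qquad 0<\pm z<\lambda sR_\lambda.$$

Let $\mathcal E_\lambda$ be the event that $\{z\le0\}$ fits $B(p,7\sqrt dR_\lambda)$ and that each box contains more than $2k$ pilot points.

By (G2), the expected number of points in that ball misclassified by $\{z\le0\}$ is at most $CnR_\lambda^{d+\alpha}\le C\lambda^{-\nu d}$. The expected number of points in each box is at least $c\lambda^{1-\nu d}\ge c\lambda^{3/4}$. Binomial tail bounds give $\mathrm P(\mathcal E_\lambda^c)\le C\lambda^{-q}$.

Suppose that $\mathcal E_\lambda$ holds and $x\in B(p,R)$. The tangent half-space fits the ball about $x$ with dyadic radius in $[3\sqrt dR_\lambda,6\sqrt dR_\lambda)$, and this ball contains all the boxes. Hence $F_x$ fits it too. Each box therefore contains a point classified correctly by both half-spaces.

The chosen points of the lower boxes lie in $F_x$, and those of the upper boxes lie in its complement. For either family, the convex hull of the horizontal projections contains $[-R_\lambda,R_\lambda]^{d-1}$. Since $F_x$ and its complement are convex, $F_x=\{z\le l(y)\}$ for an affine function $l$ with $|l|\le\lambda sR_\lambda$ on that cube. In particular, $\|\nabla l\|\le\lambda s$. Together with (G2), this gives the conclusions of (a) with $W=C\lambda$. They hold trivially with $W=2/s$. Taking the smallest dyadic $\lambda$ for which $\mathcal E_\lambda$ holds, if there is one, proves (a).

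For (b), partition the torus into cubes whose side is a small constant multiple of $R$. As $nR^d\ge s^{-3/4}$, all these cubes contain more than $k$ pilot points with the stated probability. If $x\notin B(T,R/4)$, the labels in $B(x,R/4)$ are constant, so $F_x$ fits $B(x,R/8)$. Each orthant of the latter ball contains a cube, and hence a correctly classified point. The convex hull of these points contains $x$, so $\hat u(x)=u(x)$. ∎

We return to Proposition 2. Since $V(\varepsilon)$ is bounded by a fixed power of $n$, we may work on the event in Lemma 1(b). Cover $T$ by at most $CR^{1-d}$ balls $B(p_l,R/4)$ with $p_l\in T$, and let $W_l$ be the corresponding variables. Both $b_\varepsilon$ and $g_\varepsilon$ vanish outside the union of the balls $B_l=B(p_l,R/2)$.

Consider a pair $(x,x+v)$ with $\|v\|\le\varepsilon$ and an endpoint in $B_l$. Unless

$$|\langle\eta(p_l),v\rangle|\le CW_ls\|v\|, \tag{9}$$

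we have $\zeta(x,x+v)=\operatorname{sign}\langle\eta(p_l),v\rangle$ and, by (1) and (G1), the pair is not inverted. The vectors satisfying (9) have $K_\varepsilon$-mass at most $CW_ls/\varepsilon$. Moreover, $\operatorname{sign}\langle\eta(p_l),v\rangle$ integrates to zero against $K_\varepsilon$. Therefore,

$$|H_\varepsilon|+g_\varepsilon\le CW_ls/\varepsilon\quad\text{on }B_l. \tag{10}$$

The segment of an inverted pair meets $T$. If $v$ satisfies (9), then (2) bounds by $CR^{d-1}W_ls\varepsilon$ the measure of the points $x$ for which $[x,x+v]$ meets $T\cap B(p_l,R)$. Also, by Lemma 1(a), $\mu(B_l\cap\{\hat u\ne u\})\le CR^{d-1}W_ls\rho$. Hence

$$\int_{B_l}g_\varepsilon\le CR^{d-1}W_l^2s^2,\qquad \int_{B_l}(b_\varepsilon^2+g_\varepsilon^2)\le CR^{d-1}W_l^3s^3\rho\,\varepsilon^{-2}.$$

Summing over $l$ and using $\mathrm EW_l^3\le C$, we obtain

$$\mathrm EV(\varepsilon)\le Cs^2w(\varepsilon)\big(1+(\varepsilon/\rho)^{d-1}\log n\big)\le Cs^2w(\varepsilon).$$

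Finally, $s/\varepsilon=nw(\varepsilon)(\varepsilon/\rho)^d\le nw(\varepsilon)s^{\nu d}$. By (10), inequality (7) holds whenever $\max_lW_l\le s^{-\nu d/2}$. This fails with probability at most $CR^{1-d}s^{q\nu d/2}$, which tends to zero if $k$ is large. ∎

We can now analyse $L_n$. Take $\nu=1/(4d)$, so that $q=4$ for $k=15$. By (3), $\varepsilon_a$ is admissible for $\alpha$ whenever $a\le\alpha$. For such $a$,

$$\psi_a^2=s_a^2w(\varepsilon_a)\qquad\text{and}\qquad\varepsilon_a^{4\alpha}\le s_\alpha^2w(\varepsilon_a).$$

Propositions 1 and 2 thus give $\mathrm E(\hat L(\varepsilon_a)-L_0)^2\le C\psi_a^2(s_\alpha/s_a)^2$. The median can deviate only if four of the seven copies do. Therefore,

$$\mathrm P(|M_a-L_0|>\lambda\psi_a)\le C\lambda^{-8}(s_\alpha/s_a)^8,\qquad\lambda>0. \tag{11}$$

If $L_0\in I_{a'}$ for all $a'\le a$, then $\hat a\ge a$ and $|L_n-L_0|\le3\psi_a$. In any case, $|L_n-M_0|\le2$, because $\psi_0=1$. Consecutive values of $\psi_a$ on the grid have bounded ratio. We split according to the first $a\le\alpha$, if any, with $L_0\notin I_a$, and integrate (11) when that index is $0$. This yields

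$$\mathrm E(L_n-L_0)^2\le C\psi_\alpha^2+C\sum_{a\le\alpha}\psi_a^2(s_\alpha/s_a)^8.$$

Now $\psi_a=s_a^{e(a)}$, where $e(a)=4(d+2a)/(d+1+4a)$ is decreasing and at most $4d/(d+1)$. Hence $\psi_a\le\psi_\alpha(s_a/s_\alpha)^{e(\alpha)}$, and the last sum is at most

$$\psi_\alpha^2\sum_{a\le\alpha}(s_\alpha/s_a)^{8/(d+1)}.$$

Since $s_a$ decreases geometrically along the grid, this is at most $C\psi_\alpha^2$. ∎

### 4.2. Proof of the upper bound in Theorem 2

An honest interval requires an observable bound for the bias. Proposition 3 provides one in terms of

$$D(\varepsilon)=L(\varepsilon)-L(2\varepsilon).$$

Call $(x,v)$ *alternating* if $u(x-v)=u(x+v)\ne u(x)$. The quantity

$$|u(x+v)-u(x)|+|u(x)-u(x-v)|-|u(x+v)-u(x-v)|$$

equals $2$ in that case and $0$ otherwise. A change of variables gives

$$D(\varepsilon)=\iint K_\varepsilon(v)\mathbf 1_{\{(x,v)\text{ alternating}\}}\,dx\,dv. \tag{12}$$

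For $G\in\mathcal G(\beta,r)$, fix a bounded number of charts as in (G3) whose inner cylinders $\|y\|,|z|\le c_0$ cover $B(T,c_0/2)$. Write $\Delta_ef(y)=f(y+e)+f(y-e)-2f(y)$. For $A\in(0,\infty]$, put $\varphi_A(t)=|t|\min(|t|,A)$ and

$$\omega_A(h)=\max_{\text{charts}}\ h^{1-d}\int_{\|e\|\le h}\int_{\|y\|\le2c_0}\varphi_A(\Delta_ef(y))\,dy\,de.$$

**Proposition 3.** *Let $\beta<1$, $G\in\mathcal G(\beta,r)$ and $\varepsilon\le h\le c$. Then $\omega_\infty(h)\le Ch^2D(2h)$ and, uniformly in $A\in(0,\infty]$,*

$$L_0-L(\varepsilon)\le C\big(\omega_A(h)+\omega_A(h)^2/A^2\big)^{\beta/(1+\beta)}.$$

*Proof.* In a chart, write $x=(y,z)$ and $v=(e,t)$. Let $z_\pm=z\pm t-f(y\pm e)$ be the heights of $x\pm v$ above the graph. Then

$$z-f(y)=\tfrac12(z_++z_-+\Delta_ef(y)).$$

For fixed $(y,e)$, the alternating configurations thus form a right triangle in the $(z_+,z_-)$-plane, with legs of length $|\Delta_ef(y)|$ along the axes. Their measure in $(z,t)$ is $|\Delta_ef(y)|^2/4$, and they satisfy $\|e\|\le\|v\|\le2\|e\|$. By (12), this proves the first assertion. It also gives, for small $\sigma$,

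$$\sigma^2D(\sigma)\le C\max_{\text{charts}}\ \sup_{\|e\|\le\sigma}\int_{\|y\|\le c_0}|\Delta_ef|^2. \tag{13}$$

We next use the classical averaging argument for moduli of smoothness; see [8, Chapter 6]. For any $e'$,

$$\Delta_ef(y)=2\Delta_{e+e'}f(y)-\Delta_{e+2e'}f(y)+\Delta_{e'}f(y+e+e')+\Delta_{e'}f(y-e-e').$$

The function $\varphi_A$ is increasing in $|t|$, and $\varphi_A(\lambda t)\le\lambda^2\varphi_A(t)$ for $\lambda\ge1$. Averaging over $\|e'\|\le h/4$ gives

$$\int_{\|y\|\le c_0}\varphi_A(\Delta_ef)\le C\omega_A(h),\qquad\|e\|\le h/2.$$

Furthermore, $t^2\le\varphi_A(t)(1+|t|/A)$ and $|\Delta_ef|\le C\|e\|^{1+\beta}$. From (13) and Proposition 1, for $\sigma\le h/2$,

$$D(\sigma)\le C\min\big\{\sigma^{2\beta},\ \omega_A(h)(\sigma^{-2}+\sigma^{\beta-1}/A)\big\}.$$

The result follows by summing geometric series in $L_0-L(\varepsilon)=\sum_{j\ge1}D(2^{-j}\varepsilon)$. ∎

In the rest of this subsection, $\ell=\ell_{\beta,\alpha}$ and $\theta=s_\alpha/n$.

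*Case 1: either $d\ge3$, or $d=2$ and $3\alpha<2+4\beta$.* Put

$$h_*=\max\big\{\rho_\alpha^{2d/(d+1)},\ \theta^{2/(d+1+4\beta)}\big\},\qquad
(h,J)=\begin{cases}(h_*,\,1),&d=2,\\ (n^{c_1}h_*,\,\lceil c_1\log n\rceil),&d=3,\\ (\varepsilon_\alpha,\,1),&d\ge4,\end{cases}$$

where $c_1>0$ is small. Let $h_j=2^jh$ for $0\le j\le J+1$, and let $w=w(h)$. Since $h\ge\rho_\alpha^{2d/(d+1)}$, we have $w\le s_\alpha^2$. Since $h_*\le n^{-c}\varepsilon_\alpha$, we have $h_{J+1}\le4\varepsilon_\alpha$, and even $h_{J+1}\le n^{-c}\varepsilon_\alpha$ if $d=3$.

We also have $h_{J+1}\le n^{-c}\rho_\beta$. For $d\ge4$, this follows from $\varepsilon_\alpha\le\varepsilon_1\le n^{-1/d}$. For $d\le3$, the second term in $h_*$ is at most $\varepsilon_\beta\le\rho_\beta^{8/7}$. The first term is at most $n^{-3/8}$ if $d=3$. If $d=2$, it is polynomially smaller than $\rho_\beta$ because $3\alpha<2+4\beta$.

We can therefore choose $\nu$ so small that every $h_j$ is admissible for both $\alpha$ and $\beta$. We then choose $k$ so large that Proposition 2 applies to both exponents. Define

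$$\Omega=\frac1J\sum_{j=1}^Jh_j^2D(h_j),\qquad Q_j=\iint K_{h_j}\iota+\frac{\log n}{nw(h_j)}\int b_{h_j}^2,\qquad Q=\frac1J\sum_{j=0}^{J+1}Q_j.$$

Proposition 3 with $A=\infty$, applied at the scale with the smallest term in $\Omega$, gives

$$0\le L_0-L(h)\le C\Omega^{\beta/(1+\beta)},\qquad G\in\mathcal G(\beta,r). \tag{14}$$

Let $\hat\Omega$ be obtained from $\Omega$ by replacing $L$ with $\hat L$. Let $\hat Q_j$ and $\hat Q$ be obtained by replacing the integrals in $Q_j$ with averages over distinct pairs and over points of the evaluation sample. These statistics are observable and conditionally unbiased.

The coefficient of $\hat L(h_j)$ in $\hat\Omega$ has modulus at most $h_j^2/J$. The nonzero terms $h_j^2K_{h_j}(v)$ decrease geometrically in $j$, so $(\sum_jh_j^2K_{h_j})^2\le C\sum_jh_j^4K_{h_j}^2$. We use this in the second term of (8). For its first term, and for the sample mean in (5), we use the Cauchy–Schwarz inequality and $J\le C\log n$. We obtain

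$$\operatorname{Var}'\hat\Omega\le CJ^{-2}\sum_{j=1}^{J+1}h_j^4V(h_j). \tag{15}$$

Note that $h_j^4w(h_j)\le Ch^4w$. For $d=3$, this is because $h_j^4w(h_j)=n^{-2}$ at every scale.

Let $G\in\mathcal G(\beta,r)$, and suppose that (7) holds at all scales $h_j$. Then $V(h_j)\le3w(h_j)Q_j$. By (7) and (8), also $\operatorname{Var}'\hat Q_j\le Cw(h_j)Q_j$. Hence

$$\operatorname{Var}'\hat L(h)\le CJwQ,\qquad\operatorname{Var}'\hat\Omega\le Ch^4wQ/J,\qquad\operatorname{Var}'\hat Q\le CwQ.$$

Put $S=\sqrt{w(\hat Q+w)}$. By Chebyshev's inequality, with conditional probability at least $1-\gamma/2$,

$$Q\le2\hat Q+Cw,\qquad|\hat L(h)-L(h)|\le C\sqrt JS,\qquad|\hat\Omega-\Omega|\le Ch^2S/\sqrt J.$$

In view of (14) and Proposition 2(ii), the interval with endpoints

$$\hat L(h)\pm C\Big\{\sqrt JS+\big(|\hat\Omega|+h^2S/\sqrt J\big)^{\beta/(1+\beta)}\Big\}$$

is honest over $\mathcal G(\beta,r)$ if $C$ is large enough.

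Now let $G\in\mathcal G(\alpha,r)$, and put $\Sigma=s_\alpha\sqrt w=\theta h^{-(d+1)/2}$. Since $w(h_j)Q_j\le V(h_j)$ and $w\le s_\alpha^2$, Proposition 2(i) gives $\mathrm ES\le C\Sigma$. Propositions 1 and 2(i), together with (15), give

$$\mathrm E|\hat\Omega|\le C\big(h_J^{2+2\alpha}+h^2\Sigma/\sqrt J\big).$$

By Jensen's inequality, the expected length is at most

$$C\sqrt J\,\Sigma+C\big(h_J^{2+2\alpha}+h^2\Sigma/\sqrt J\big)^{\beta/(1+\beta)}.$$

We check that this is at most $C\ell$.

- If $d\ge4$, then $\Sigma=h^{2\alpha}$ and $h=\varepsilon_\alpha$.
- If $d=3$, then $h^2\Sigma=\theta=\varepsilon_\alpha^{2+2\alpha}$, while $h_J^{2+2\alpha}\le n^{-c}\theta$ and $\Sigma\le n^{-2c_1}\theta^{\beta/(1+\beta)}$.
- If $d=2$, then $h^{2\alpha}\le\Sigma\le h^{2\beta}$, so the bound is at most $C(h^2\Sigma)^{\beta/(1+\beta)}=C\ell$.

*Case 2: $d=2$ and $3\alpha\ge2+4\beta$.* Here $\beta\le1/4$ and $\alpha>2/3$. Take

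$$k=15,\qquad\nu=1/8,\qquad h=\rho_\alpha^{4/3},\qquad\varepsilon=n^{-1/2}\le h.$$

Then $\ell=(n^2h)^{-\beta/(1+\beta)}$. Let $X$ be the number of ordered inverted pairs at distance at most $2h$ in the evaluation sample. We use the interval with endpoints

$$\hat L(\varepsilon)\pm C(X+1)\ell.$$

On $\mathcal G(\alpha,r)$, Proposition 2(i) gives $\mathrm EX\le Cn^2h^3s_\alpha^2=C$. It remains to prove honesty.

Let $G\in\mathcal G(\beta,r)$. The scale $\varepsilon=\rho_\beta s_\beta^{1/2}$ is admissible for $\beta$. Using $\beta\le1/4$, we find

$$\operatorname{Var}\hat L(\varepsilon)\le Cn^{-1/2-2\beta/(2+\beta)}\le Cn^{-28\beta/(9+9\beta)}\le C\ell^2. \tag{16}$$

To bound the bias, put $A=1/(nh)$ and take a chart attaining $\omega_A(h)$. In the notation of the proof of Proposition 3, let $\mathcal S$ be the set of alternating $(x,v)$ with

$$|y|\le2c_0,\qquad|e|\le h,\qquad\big|t-\tfrac12(f(y+e)-f(y-e))\big|\le A.$$

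The last condition says that $|z_+-z_-|\le2A$. It retains an area of at least $c\,\varphi_A(\Delta_ef(y))$ of the triangle, so $\mathcal S$ has measure at least $ch\,\omega_A(h)$.

The set $\mathcal S$ is invariant under $v\mapsto-v$. Whatever the pilot, for almost every alternating $(x,v)$, exactly one of the pairs $(x,x\pm v)$ is inverted. The inverted pairs $(x,x+v)$ with $(x,v)\in\mathcal S$ thus form a set with half the measure of $\mathcal S$. Its sections, with either endpoint fixed, have measure at most $4hA=4/n$.

Let $X'\le X$ count the sample pairs in this set. Its conditional mean is at least $cn^2h\,\omega_A(h)$. By (8), its conditional variance is at most $C$ times its mean. Therefore, with probability at least $1-\gamma/2$,

$$\omega_A(h)\le C(X+1)/(n^2h).$$

On this event, Proposition 3 yields

$$0\le L_0-L(\varepsilon)\le C\big((X+1)^2/(n^2h)\big)^{\beta/(1+\beta)}\le C(X+1)\ell.$$

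Together with (16) and Chebyshev's inequality, this proves honesty. ∎

### 4.3. Proof of the lower bounds

Both lower bounds come from one construction. We now allow $\beta=\alpha$, and set $\ell=\psi_\alpha$ in that case and $\ell=\ell_{\beta,\alpha}$ otherwise.

**Proposition 4.** *Let $0<\beta\le\alpha\le1$, $r\le r_0$ and $\gamma'>0$. There are priors $\Pi_0$ on $\mathcal G(\alpha,r)$ and $\Pi_1$ on $\mathcal G(\beta,r)$, and numbers $\lambda_0,\lambda_1$, all depending on $n$, such that*

$$\lambda_1-\lambda_0\ge c\ell,\qquad\Pi_0(L_0\le\lambda_0)\to1,\qquad\Pi_1(L_0\ge\lambda_1)\to1,$$

*and the resulting laws $P_0$ and $P_1$ of the data are within total variation distance $\gamma'$.*

This proposition suffices. For any estimator $\tilde L$, the test comparing $\tilde L$ with $(\lambda_0+\lambda_1)/2$ has total error at least $1-\gamma'$. With $\beta=\alpha$, this gives the lower bound in Theorem 1. An honest interval meets both $(-\infty,\lambda_0]$ and $[\lambda_1,\infty)$ with $P_0$-probability at least $1-2\gamma-\gamma'-o(1)$. Taking $\gamma'<1-2\gamma$ gives the lower bound in Theorem 2.

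As in the lower bounds of [18] and [19], our priors cannot be distinguished through isolated design points. Since the labels are noiseless, we must also conceal the information in close pairs. We do so by randomly tilting the boundary at every coarser scale.

*Proof of Proposition 4. Step 1: the priors.* Write $\rho=\rho_\alpha$ and $s=s_\alpha$. For a dyadic number $\tau$, define $a$ and $t$ by

$$a=\tau^{1+\alpha},\qquad(t\rho)^{1+\beta}=(\tau\rho)^{1+\alpha}.$$

Choose $\tau$ so that $c_2\ell/4\le(t\rho)^{2\beta}\le c_2\ell$, where $c_2$ is a small constant. The formulae for $\ell$ show that $\tau\to0$; hence $a,t\le\tau$.

Fix a smooth convex body in $[1/4,3/4]^d$ whose boundary contains a flat horizontal piece. In this piece, place $M\asymp\rho^{1-d}$ disjoint cubes of side $2\rho$, called cells. Around each cell, measure horizontal lengths in units of $\rho$ and heights in units of $\rho^{1+\alpha}$. The cell becomes $(-1/2,3/2)^{d-1}$, and each $Z_i=(y_i,z_i)$ has density $1/n$ in these coordinates. Independently in each cell, we replace the boundary by the graph of a random function $f=f_0+f_1$, defined as follows.

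Let $\chi$ be smooth, equal to $1$ on $[-1/2,1/2]^{d-1}$ and supported in $(-1,1)^{d-1}$. Let $\phi\not\equiv0$ be smooth and supported in $(-1/2,1/2)^{d-1}$. Both take values in $[0,1]$. Let $I$ range over the dyadic subcubes of $[0,1]^{d-1}$, with side $|I|$ and centre $y_I$. Put

$$f_0(y)=\sum_{|I|\ge\tau}|I|^{5/2}\,\chi\Big(\frac{y-y_I}{|I|}\Big)\Big\langle\xi_I,\Big(1,\frac{y-y_I}{|I|}\Big)\Big\rangle,$$

$$f_1(y)=a\sum_{|I|=\tau}\phi\Big(\frac{y-y_I}{\tau}\Big)\cos\Big(\Theta_I+\frac{\kappa y^{(1)}}t\Big).$$

Here $y^{(1)}$ is the first coordinate of $y$, and $\kappa\in\{0,1\}$ is the index of the prior. The $\xi_I\in\mathbb R^d$ have density proportional to $(1-\|\xi\|^2)_+^2$, the $\Theta_I$ are uniform on $[0,2\pi]$, and all are independent.

At each scale the supports have bounded overlap, so $\|f_0\|_{C^2}\le C\sum_{j\ge0}2^{-j/2}\le C$. Also $|f_1|\le a$, and $f_1$ has Lipschitz constant at most $C_1a/t$.

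In the original coordinates, the first and second derivatives of the part $f_0$ are $O(\rho^\alpha)$ and $O(\rho^{\alpha-1})$. Those of the part $f_1$ are $O((\tau\rho)^\alpha)$ and $O((\tau\rho)^{\alpha-1})$ if $\kappa=0$, and $O((t\rho)^\beta)$ and $O((t\rho)^{\beta-1})$ if $\kappa=1$. The constants depend only on $d$. The priors are thus supported on the required classes when $r\le r_0(d)$.

*Step 2: the surface areas.* All slopes tend to zero in the original coordinates. In cell coordinates, $\mathrm E\nabla f_1=0$ and, on each cube of side $\tau$,

$$\mathrm E\|\nabla f_1\|^2=\frac{a^2}2\Big(\frac{\|\nabla\phi\|^2}{\tau^2}+\frac{\kappa\phi^2}{t^2}\Big).$$

Expand the area integrand to second order around the slope due to $f_0$. The linear term has mean zero, and the Hessian tends uniformly to the identity. Since $t\le\tau$, the prior means of $L_0$ differ by at least

$$c(sa/t)^2=c(t\rho)^{2\beta}\ge c'\ell.$$

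By independence of the cells, the prior standard deviations are at most $C\rho^{(d-1)/2}(s^2+\ell)$. This is $o(\ell)$, because $\ell\ge\psi_\alpha=s^2\rho^{2\alpha(d-1)/(d+1+4\alpha)}$. Chebyshev's inequality now provides $\lambda_0$ and $\lambda_1$.

*Step 3: the distance between the laws.* Given the design $Z_1,\dots,Z_n$, the labels associated with different cells are independent, and all other labels are deterministic. The squared Hellinger distance between $P_0$ and $P_1$ is therefore at most $M\mathcal D$. Here $\mathcal D$ is the expected squared Hellinger distance between the two conditional laws of the labels in one cell.

**Lemma 2.** *We have $\mathcal D\le C\mathcal I$, where*

$$\mathcal I=a^4\int_0^\tau\frac{x^{d-2}\,dx}{\max(x,t,a)^2}.$$

Assume the lemma for the moment. In the following bounds, $c_3$ denotes a constant that tends to zero with $c_2$.

- If $\beta=\alpha$ or $d\ge4$, then $\mathcal I\le Ca^4\tau^{d-3}=C\tau^{d+1+4\alpha}$ and $\tau\rho\le c_3\varepsilon_\alpha$.
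- If $\beta<\alpha$ and $d=3$, then $\mathcal I\le Ca^4\log n$ and $a^4\le c_3\rho^2/\log n$.
- If $d=2$ and $4\beta\ge3\alpha$, then $\mathcal I\le Ca^4/t=C\rho(t\rho)^{3+4\beta}(n/s)^2\le c_3\rho$.
- If $d=2$ and $4\beta<3\alpha$, then $\mathcal I\le Ca^3\le c_3\rho$.

In each case, using (3) for the first, $M\mathcal I$ can be made arbitrarily small by the choice of $c_2$. This proves Proposition 4.

*Proof of Lemma 2.* Let $N$ count the design points in a fixed box, in cell coordinates, that contains every possible graph of $f$ and all points at vertical distance at most $1$ from that of $f_0$. Then $N$ is binomial with bounded mean. Put $v_i=z_i-f_0(y_i)$, and call $i$ *critical* if $|v_i|\le a$. Only critical labels can depend on $f_1$.

Let $A^*$ be the event that three critical points lie over one cube of side $\tau$. Let $A_{ij}$ be the event that $i$ and $j$ are critical, lie over the same cube of side $\tau$, and satisfy

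$$|v_i-v_j|\le C_1a\|y_i-y_j\|/t.$$

The event $\mathcal A=A^*\cup\bigcup_{i<j}A_{ij}$ depends only on the design and $f_0$.

Outside $\mathcal A$, the law of the labels given the design and $f_0$ does not depend on $\kappa$. Indeed, distinct cubes have independent phases, and $f_1(y)$ has the same law under both priors for each $y$. If a cube has two critical points and $A_{ij}$ fails, the Lipschitz bound on $f_1$ forces $\delta_i\le\delta_j$, where $v_i>v_j$. Their joint law is then determined by their marginals.

Given the design, the probabilities of a label pattern can thus be written as $p_\kappa=p+p_\kappa'$. Here $p_\kappa'$ is the contribution of $\mathcal A$, and $p$ does not depend on $\kappa$. With $0/0=0$,

$$(\sqrt{p_0}-\sqrt{p_1})^2\le\frac{(p_0'-p_1')^2}{p_0+p_1}\le\frac{(p_0')^2}{p_0}+\frac{(p_1')^2}{p_1}.$$

Let $\mathcal F$ be the $\sigma$-field of the data. Summing over patterns gives $\mathcal D\le\sum_\kappa\mathrm E_\kappa[\mathrm P_\kappa(\mathcal A\mid\mathcal F)^2]$. Fix $\kappa$. By the Cauchy–Schwarz inequality and exchangeability,

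$$\mathrm E[\mathrm P(\mathcal A\mid\mathcal F)^2]\le2\,\mathrm P(A^*)+n^2\,\|N\,\mathrm P(A_{12}\mid\mathcal F)\|_2^2. \tag{17}$$

Since $\mathcal I\ge ca^4\tau^{d-3}$ and $a\ge\tau^2$, we have $\mathrm P(A^*)\le Ca^3\tau^{2d-2}\le C\mathcal I$.

For the other term, we may restrict to designs in which $y_1$ and $y_2$ lie in the same cube of side $\tau$. For $\sigma=1,1/2,\dots,\tau$, let $I_\sigma$ be the dyadic cube of side $\sigma$ containing them. Let $f^\sigma$ be $f$ without the term involving $\xi_{I_\sigma}$; that term is bounded by $C_2\sigma^{5/2}$. Let $\mathcal F_\sigma$ be generated by the data and all prior variables except $\xi_{I_\sigma}$.

Define $E_\sigma\in\mathcal F_\sigma$ to be the event that some point $l\ge3$ lies over the concentric double of $I_\sigma$ and has $|z_l-f^\sigma(y_l)|\le C_2\sigma^{5/2}$. Let $E_2$ be the sure event. The region in question has volume at most $C\sigma^{d+3/2}$. A union bound over $l$ gives

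$$\mathrm E[N^2\mathbf 1_{E_\sigma}\mid Z_1,Z_2,\text{ all prior variables}]\le C\sigma^{d+3/2}. \tag{18}$$

Put $x=\|y_1-y_2\|$ and $a_x=a\min(1,x/t)$. We claim that, on $A_{12}\setminus E_\sigma$,

$$\mathrm P(A_{12}\mid\mathcal F_\sigma)\le\frac{C}{\sigma^3(1-\|\xi_{I_\sigma}\|)^2}\min\Big(1,\frac{a\,a_x}{x^2}\Big). \tag{19}$$

To prove this, write $\xi=\xi_{I_\sigma}$ and $e_i=(1,(y_i-y_{I_\sigma})/\sigma)$, so that

$$f(y_i)=f^\sigma(y_i)+\sigma^{5/2}\langle\xi,e_i\rangle,\qquad i=1,2.$$

Outside $E_\sigma$, only the first two labels depend on $\xi$. These labels, and the event $A_{12}$, depend on $\xi$ only through its projection $\xi'$ on the plane spanned by $e_1$ and $e_2$. The prior density of $\xi'$ is proportional to $(1-\|\xi'\|^2)_+^{(d+2)/2}$.

The conditional law of $\xi'$ is this prior restricted to the sector determined by the two labels. The sector has angle at least $cx/\sigma$. Its vertex $o$ is the point at which $f(y_i)=z_i$ for $i=1,2$. We have

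$$v_i=f_1(y_i)-\sigma^{5/2}\langle\xi'-o,e_i\rangle.$$

Hence $A_{12}$ is contained in the parallelogram

$$|\langle\xi'-o,e_1\rangle|\le2a\sigma^{-5/2},\qquad\Big|\Big\langle\xi'-o,\frac{e_1-e_2}{\|e_1-e_2\|}\Big\rangle\Big|\le\frac{Ca_x}{x\sigma^{3/2}}.$$

The angle between $e_1$ and $e_1-e_2$ is bounded away from $0$ and $\pi$, since their first coordinates are $1$ and $0$ and $\|e_1\|\le C$. Put $\Gamma=aa_x/(x^2\sigma^3)$. The parallelogram has area at most $C\Gamma x/\sigma$. Since $x,t\le C\sigma$, its squared diameter is at most $C\Gamma$.

Let $\varrho=1-\|\xi'\|\ge1-\|\xi\|$, evaluated at the realized value, which lies in the parallelogram. If the diameter exceeds $\varrho/4$, the bound $\mathrm P(A_{12}\mid\mathcal F_\sigma)\le C\Gamma/\varrho^2$ is trivial. Otherwise, the disc of radius $\varrho/4$ about $o$ contains the parallelogram, and the prior density varies on this disc by a bounded factor. The sector covers an area of at least $c\varrho^2x/\sigma$ of the disc, so the same bound holds. Since probabilities are at most one, (19) follows.

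Now put $A^\sigma=(A_{12}\cap E_{2\sigma})\setminus E_\sigma$. These events, together with $A_{12}\cap E_\tau$, cover $A_{12}$. By the inequalities of Minkowski and Jensen,

$$\|N\,\mathrm P(A_{12}\mid\mathcal F)\|_2\le\|N\mathbf 1_{A_{12}\cap E_\tau}\|_2+\sum_\sigma\Big(\mathrm E\big[N^2\mathbf 1_{A^\sigma}\mathrm P(A_{12}\mid\mathcal F_\sigma)\big]\Big)^{1/2}. \tag{20}$$

In each summand we apply (19) and then (18). Integration over $z_1,z_2$ contributes a factor $Cn^{-2}aa_x$, and $\mathrm E(1-\|\xi\|)^{-2}<\infty$. Moreover,

$$aa_x\min\Big(1,\frac{aa_x}{x^2}\Big)\le\frac{a^4}{\max(x,t,a)^2}.$$

After integration over $y_1,y_2$, the expectation indexed by $\sigma$ is at most $Cn^{-2}\sigma^{d-3/2}\mathcal I$. The square roots of these bounds are summable over dyadic $\sigma$, because $d\ge2$.

Similarly, the square of the first term in (20) is at most

$$Cn^{-2}a^2\tau^{d-1}\tau^{d+3/2}\le Cn^{-2}a^4\tau^{d-3}\le Cn^{-2}\mathcal I,$$

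where we used $a^2\ge\tau^4$. Substitution in (17) proves the lemma. ∎

This completes the proofs of Proposition 4 and of Theorems 1 and 2.
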